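# The Price of Contraction: Lower Bounds for Expander Hierarchies and Multilevel Graph Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

An expander hierarchy summarizes a graph by repeatedly decomposing it into expanders and contracting them. The resulting tree is known to preserve all cuts up to a factor $2^{\tilde O(\sqrt{\log m})}$, whereas other constructions achieve polylogarithmic quality. We show that a loss of this kind is inherent.

Consider any randomized coarsening scheme that shrinks the graph by a constant factor per level and decides each contraction from a neighborhood of radius $R\ge\log m$ in the current graph. We prove that its quality is $2^{\Omega(\log m/\log^4R)}$, even with unlimited computation and memory. For polylogarithmic radius this is $m^{\Omega(1/(\log\log m)^4)}$. The same factor separates every cluster of the hierarchy from the optimal normalized cut. We also prove, without assuming locality, that no definition of an expander can guarantee quality $2^{o(\sqrt{\log m})}$. Boundary-linked expanders are therefore optimal up to a factor $O(\sqrt{\log\log m})$ in the exponent.

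## 1 Introduction

Many fast algorithms for cuts and flows first replace the input graph by a tree. The *quality* of such a tree sparsifier is the largest factor by which it overestimates a cut.

The *expander hierarchy* of Goranci, Räcke, Saranurak, and Tan [10] is a particularly simple way to obtain the tree. One partitions the graph into well-connected clusters with few edges between them, contracts each cluster, and repeats. If the clusters are boundary-linked $\phi$-expanders and there are $h$ levels, the quality is $(\log m)^{O(h)}/\phi$. The best choice of $\phi$ gives $2^{O(\sqrt{\log m\log\log m})}$.

The same pattern underlies *multilevel graph partitioning* [8, 16], where a graph is coarsened by contractions, partitioned, and then refined. Hanauer, Henzinger, Münk, Räcke, and Vötsch [12] joined the two lines of work. They compute expander decompositions by short random walks, assemble a hierarchy, and read normalized cuts off the tree. Their solver XCut performs very well on scale-free networks and less well on grid-like graphs.

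How good can this approach be in the worst case? Trees of polylogarithmic quality always exist [22], so the loss of a factor per level could be a weakness of the analysis. It might also disappear with a stronger notion of expander, or with a coarsening rule that inspects the surroundings of a cluster before contracting it. In this work we show that none of these leads to polylogarithmic quality.

*Contributions.* Our main result is a lower bound of $2^{\Omega(\log m/\log^4R)}$ for every coarsening scheme of radius $R\ge\log m$ (Theorem 1). It concerns the hierarchy that the scheme actually computes on a fixed graph, and it holds with high probability. Progress may be measured in edges or in vertices. In particular, polylogarithmic quality requires radius $2^{(\log m)^{1/4-o(1)}}$.

Our second result concerns what can be deduced from the clusters alone, however they are found. Take any class of clusters into which all graphs can be decomposed while cutting a small fraction of the edges. We show that some hierarchy made of these clusters has quality $2^{\Omega(\sqrt{\log m})}$ (Theorem 3), which nearly matches [10].

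## 2 Related Work

Räcke [22] introduced tree sparsifiers of polylogarithmic quality. They can be built top-down in near-linear time [21, 23], and [14, 15, 25, 26] contain recent improvements. Li, Rao, and Wang [19] obtain polylogarithmic quality bottom-up by avoiding contractions and computing flows in the whole graph at every level. Theorem 1 shows that some such departure from local contraction is necessary. We know of no earlier superpolylogarithmic lower bound that applies to all local coarsening rules or to all notions of expander.

Worst-case instances are known for particular heuristics, such as spectral bisection [11]. Safro, Sanders, and Schulz [24] study hard instances for multilevel partitioners experimentally.

Closest to our work are the lower bounds for contraction-based vertex sparsifiers by Chen and Tan [5] for cuts and by Chen, Tan, and Yang [6] for flows. These concern a single contraction, and the losses they establish are sublogarithmic. Our simpler test graph is in the spirit of the quasi-bipartite instances in [5]. The new difficulty is to make an arbitrary algorithm suffer such a loss many times on the same cut.

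We use several established ideas. Indistinguishability of neighborhoods goes back to Linial [20], and recursive edge substitution is standard in embedding lower bounds [18]. Discretized geometric graphs as hard cut instances follow Feige and Schechtman [9]. Our analysis of the torus is inspired by Alberti's rank-one theorem [1] and its proof by singular integrals [7], but uses neither result.

## 3 Preliminaries

Graphs are connected, undirected, and may have parallel edges. We write $|G|$ for the number of edges. A *link of capacity $w$* is a bundle of $w$ parallel edges. The base of $\log$ is 2.

For $S\subseteq V$, let $\operatorname{vol}(S)$ be the sum of the degrees in $S$ and $\operatorname{border}(S)$ the number of edges leaving $S$. The *normalized cut value* of $S$ is
$$\operatorname{ncut}(S)=\frac{\operatorname{border}(S)}{\operatorname{vol}(S)}+\frac{\operatorname{border}(S)}{\operatorname{vol}(V\setminus S)}.$$
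The graph $G\{U\}$ is the subgraph induced by $U$, with loops that preserve the degrees. It is a *$\phi$-expander* if $|E(X,U\setminus X)|\ge\phi\min(\operatorname{vol}(X),\operatorname{vol}(U\setminus X))$ for all $X\subseteq U$.

A *hierarchy* is a sequence $G=G_0,G_1,\dots$ ending in a single vertex. Step $t$ partitions $G_{t-1}$ into connected sets, contracts them, and deletes loops. We identify the vertices of $G_t$ with subsets of $V$ and call them *level-$t$ clusters*. An edge *survives* $t$ steps if it is present in $G_t$.

The clusters form a tree with leaves $V$, in which the edge above a cluster $A$ has capacity $\operatorname{border}(A)$. Its *quality* is the least $q$ such that every $S\subseteq V$ can be separated from $V\setminus S$ in the tree at cost at most $q\cdot\operatorname{border}(S)$. If the minimum cut between two vertices $s_0,s_1$ has $\kappa$ edges, then
$$q\ \ge\ \frac1\kappa\min\{\operatorname{border}(A): A\text{ is a cluster containing exactly one of }s_0,s_1\}.\tag{1}$$

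Smaller tree capacities would underestimate a cut, and a flow sparsifier is also a cut sparsifier of the same quality. Our lower bounds therefore hold for reweighted trees and for flow sparsifiers as well.

## 4 A Lower Bound for Local Coarsening

This section states the main result and describes the hard instance. The proofs are in Appendix A. We measure the *size* of a graph either by its number of edges or by its number of vertices, and refer to these as the *edge case* and the *vertex case*.

**Definition 1 (Local scheme).** An *$R$-local coarsening scheme* for graphs with at most $m$ edges has one rule for each step. A rule takes a graph with labeled vertices, each of which draws a fresh independent uniform number in $[0,1]$. It partitions the graph into connected sets and gives each set a label, which the contracted vertex inherits. Initial labels are blank. We require the following.

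1. *Locality.* The set containing a vertex $v$ lies in the ball of radius $R$ around $v$. This set and its label depend only on the subgraph induced by that ball, with its labels and random numbers, up to isomorphism.
2. *Progress.* On every labeled graph with at least two vertices and at most $m$ edges, the expected size after contraction is at most $0.9$ times the size before.

Distances are measured in the current contracted graph. The rules may be arbitrary measurable functions depending on $m$ and on the step. The labels allow a cluster to remember everything it has seen. Any constant below 1 could replace $0.9$.

Every expander decomposition algorithm becomes local when it is run inside the pieces of a low-diameter decomposition [17]. This takes radius $O(\log m/\phi)$ and cuts an additional $O(\phi)$ fraction of the edges in expectation. Distributed expander decompositions [3, 4] work at radius $\operatorname{poly}(\log m/\phi)$ as well.

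**Theorem 1 (Local Coarsening).** *There is a constant $c>0$ such that the following holds for all sufficiently large $m$ and all $R\ge\log m$. Let*
$$q=\tfrac14\,2^{\,c\log m/\log^4R}.$$
*For every $R$-local coarsening scheme there is a graph with at most $m$ edges on which, with probability at least $1-m^{-2}$,*

1. *the hierarchy has quality at least $q$, and*
2. *every cluster $A\ne V$ satisfies $\operatorname{ncut}(A)\ge q\cdot\min_S\operatorname{ncut}(S)$.*

*In the vertex case, $\log^4R$ can be replaced by $\log^{5/2}R$.*

Tuning the expansion parameter does not escape this bound. Suppose each step keeps an expected fraction at most $\varepsilon\le0.9$ of the edges and $R\le(\log m/\varepsilon)^{O(1)}$. Then the worst-case quality is $2^{\Omega(\log^{1/5}m)}$ for every $\varepsilon$. For $\log(1/\varepsilon)\le\log^{1/5}m$ this follows from Theorem 1. Otherwise, with probability at least $1/2$, the first step on a path creates a cluster of $2^{\Omega(\log^{1/5}m)}$ vertices. The tree overestimates the cut at its middle edge by a factor of this order.

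The basic ingredient is a graph that has many cheap cuts, of which a coarse partition cannot preserve most. A *test graph* consists of a graph $M$, a set of *ports* $\Pi\subseteq V(M)$, a positive integer $a$, and sets $S_\theta\subseteq\Pi$ for $\theta\in\Theta$, each containing half of the ports. Put $z=a|\Pi|$. For a partition $\mathcal C$ of $V(M)$ define
$$\operatorname{cost}_\theta(\mathcal C)=\min_F\ \Big(\operatorname{border}_M(F)+a\,|(F\cap\Pi)\,\triangle\,S_\theta|\Big),$$
where $F$ ranges over unions of parts. We call $\mathcal C$ *coarse* if it has at most $R^2z$ edges between parts (edge case) or at most $R^2|\Pi|$ parts (vertex case).

**Theorem 2 (Test Graphs).** *For all sufficiently large $R$ there are a test graph with $|\Theta|\ge R^2$, a positive integer $v$, and a number $g>0$ with the following properties.*

1. *For every $\theta$, some $F\subseteq V(M)$ has $F\cap\Pi=S_\theta$ and $\operatorname{border}_M(F)\le v/(1+g)$.*
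2. *For every coarse $\mathcal C$, the average of $\operatorname{cost}_\theta(\mathcal C)$ over $\theta$ is at least $v+zR^{-1/4}$.*
3. *In the edge case, $g=1$, $v=z/20$, $|M|\le R^3z$, and $|\Theta|,z\le2^{O(\log^4R)}$. In the vertex case, $g=\Omega(1/\sqrt{\log R})$ and $|M|,|\Theta|,z\le R^{O(1)}$.*

Taking $F=\emptyset$ shows that every cost is at most $z/2$. In particular $v+zR^{-1/4}\le z/2$.

### 4.1 Hiding a Minimum Cut

We connect the ports in $S_\theta$ to one terminal and the other ports to a second terminal, using long paths. The scheme must coarsen $M$ before it can see where the paths end, so it damages the cut that turns out to matter. We then use the resulting two-terminal graph as an edge of another test graph, and the losses multiply.

The main difficulty is timing. A path must block information up to a prescribed step and be nearly gone by then, so that the next test graph is coarsened soon afterwards. But a scheme may shorten paths by any factor between a constant and $R$ per step. We therefore calibrate the path lengths to the scheme.

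Fix $\tau=\Theta(\log R)$ as specified in Appendix A, and put $t_k=k\tau$ and $\nu_k=(|\Theta|v)^k$. Let $\Gamma_0$ be a single edge between two terminals. We obtain $\Gamma_k$ as follows.

1. Replace every edge of $M$ by a copy of $\Gamma_{k-1}$. Call the result the *core*.
2. Attach a path of $\ell_k$ new vertices to every port, using links of capacity $a\nu_{k-1}$. The length $\ell_k$ is given by Lemma 3 with $t=t_k$. Call the result $K$.
3. Take new terminals $s_0,s_1$ and one copy $K_\theta$ of $K$ for each $\theta\in\Theta$. In $K_\theta$, join the free end of each path to $s_0$ if its port is in $S_\theta$, and to $s_1$ otherwise. These links also have capacity $a\nu_{k-1}$.

The terminals of $\Gamma_k$ can be separated by cutting at most $\nu_k/(1+g)^k$ edges. We will show that, with high probability, every cluster separating them has border at least $\nu_k$.

## 5 A Lower Bound for Every Notion of Expander

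We now allow decompositions to be found by any method and ask what their defining properties imply. For ordinary expander decompositions, as used in [12], the answer is very little.

**Proposition 1.** *For all integers $K\ge5$ and $h\ge1$ there is a graph with $m\le4K^{2h}$ edges and a hierarchy of quality at least $K^h\ge\sqrt m/2$ in which every step contracts $\frac1{K+1}$-expanders and keeps at most a $4/K$ fraction of the edges.*

*Proof.* Take a path with links numbered $-h,\dots,2h$, where link $i$ has capacity $K^{|i|}$. In step $j\le h$, contract the links $\pm(j-1)$ and the link $2h+1-j$. The central set is a $\frac1{K+1}$-expander, and the set at the right end is a $1$-expander. There are at least $K^{2h+1-j}$ edges before the step and at most $4K^{2h-j}$ after it. A final step contracts the two remaining links, which form a $1$-expander.

The ends of the path are separated by one edge, but every cluster separating them has border at least $K^h$. Now apply (1). ∎

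Boundary-linkedness excludes this example. To cover every other possible remedy, let $\mathcal P$ be any isomorphism-closed class of connected graphs with loops that contains all one-vertex graphs. A *$(\mathcal P,\varepsilon)$-decomposition* of $G$ is a partition with $G\{U\}\in\mathcal P$ for every part $U$ and at most $\varepsilon|G|$ edges between parts. Both $\mathcal P$ and $\varepsilon$ may depend on $m$.

**Theorem 3 (Arbitrary Clusters).** *Let $\varepsilon\le1/50$, and suppose that every graph with at most $m$ edges has a $(\mathcal P,\varepsilon)$-decomposition. Then some graph with at most $m$ edges has a hierarchy of $(\mathcal P,3\varepsilon)$-decompositions of quality $2^{\Omega(\sqrt{\log m})}$.*

The proof extracts a cluster from a decomposition of a grid. Such a cluster has an internal cut that is noticeably smaller than the part of its border on either side. Membership in $\mathcal P$ does not depend on where the border edges lead, so copies of the cluster can serve as the edges of another grid.

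For comparison we record the corresponding upper bounds. They are essentially those of [10], and Appendix B includes a short proof.

**Theorem 4 (Upper Bounds, after [10]).** *There are $\mathcal P$ and $\varepsilon$ as in Theorem 3 for which every hierarchy of $(\mathcal P,3\varepsilon)$-decompositions has quality $2^{O(\sqrt{\log m\log\log m})}$. For $\log^2m\le R\le m$ there is an $R$-local scheme, in the edge case, whose quality is $R\cdot2^{O(\log m\log\log m/\log R)}$ with high probability.*

## 6 Conclusion

Repeated local contraction cannot produce tree sparsifiers of polylogarithmic quality. Neither can such quality be guaranteed by changing the definition of an expander.

Theorem 1 uses graphs with parallel edges and concerns the tree before any refinement. It does not cover XCut as implemented, whose sweep cuts use information from an entire piece of the graph. For that algorithm, Proposition 1 and Theorem 3 only limit what follows from its decomposition guarantee. Two quantitative gaps remain: the power of $\log R$ in Theorem 1, and the factor $\sqrt{\log\log m}$ between the exponents in Theorems 3 and 4.

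## A Theoretical Analysis of Local Coarsening

Fix an $R$-local scheme. We may assume $R\le m$, since Theorem 1 is trivial otherwise.

We couple the runs on different graphs. Every original vertex holds one independent random number for each step, and a cluster uses the number of its first vertex in a fixed order. This gives each run the correct distribution.

### Spread of Information

**Lemma 1.** *Let $Z\subseteq X\subseteq V(G)\cap V(G')$. Suppose that every vertex of $X\setminus Z$ has the same incident edges in $G$ and $G'$, all of which end in $X$. Call a level-$t$ cluster of the run on $G$ deep if it lies in $X$ and its distance in $G_t$ from every cluster meeting $Z$ exceeds $Rt$. Every deep cluster is also a level-$t$ cluster of the run on $G'$, with the same label.*

*Proof.* The case $t=0$ is clear. Let $A$ be deep at level $t+1$, and let $A'\subseteq A$ be a level-$t$ cluster. Contraction does not increase distances, so in $G_t$ the cluster $A'$ is at distance more than $R(t+1)$ from the clusters meeting $Z$.

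Every cluster within distance $R$ of $A'$ is therefore at distance more than $Rt$ from them. It also lies in $X$, because its vertices can be reached from $A'$ without visiting $Z$. So it is deep, and by induction it occurs in both runs with the same label and random number.

These clusters avoid $Z$ and hence have the same incident edges in both graphs. Thus the two balls of radius $R$ around $A'$ coincide, and the rule produces the same set and label. ∎

### Delay Paths

Fix $t\ge1$ and a link capacity $w$, and put $\rho=2Rt+1$. A path of links of capacity $w$ is *bare* in $G$ if its inner vertices have no other edges. For such a path $I$, let $Y(I)$ be the number of links that survive $t$ steps in the run on $I$ alone.

**Lemma 2.** *If $I$ is bare in $G$, the number of its links that survive $t$ steps of the run on $G$ differs from $Y(I)$ by at most $\rho$.*

*Proof.* Suppose $y>\rho$ links survive in one of the two runs. They split $I$ into segments $0,\dots,y$, and the inner segments are clusters because clusters are connected. Let $Z$ consist of the two ends of $I$. Segment $i$ is deep whenever $Rt<i<y-Rt$. By Lemma 1, the $y-2Rt$ links incident to these segments also survive in the other run. ∎

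Put $b=\lceil3\log m\rceil$.

**Lemma 3 (Delay Paths).** *There is an $\ell\le b(2\rho+1)(R+1)^t$ such that the path $P$ with $\ell$ vertices has the following properties.*

1. *With probability at least $1-2^{-b}$ over its own random numbers, $P$ is opaque, meaning that at least $\rho$ of its links survive $t$ steps in every graph in which it is bare.*
2. *In every such graph, at most $8b\rho$ of its links survive $t$ steps in expectation.*

*Proof.* On a one-way infinite path, define the *block* starting at a given vertex as the shortest subpath $I$ starting there with $Y(I)\ge2\rho$. One step merges at most $R+1$ consecutive vertices, so a block has at most $(2\rho+1)(R+1)^t$ vertices. Let $\ell_0$ be an integer median of this number of vertices, and set $\ell=b\ell_0$.

For (1), split $P$ into $b$ disjoint windows of $\ell_0$ vertices. Independently and with probability at least $1/2$, each window contains the block starting at its first vertex. By Lemma 2, one such block makes $P$ opaque.

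For (2), cut the infinite path into consecutive vertex-disjoint blocks. Whether a block ends at a given vertex depends only on the random numbers from its start up to that vertex. The block lengths are therefore independent and identically distributed. Each is at least $\ell_0$ with probability at least $1/2$, so $P$ meets at most $2b$ blocks in expectation.

Every proper prefix $I$ of a block has $Y(I)<2\rho$. If $I\subseteq P$, then by Lemma 2 it keeps fewer than $3\rho$ links in the surrounding graph. Each block accounts for at most two further links. The expectation is thus at most $2b(3\rho+2)\le8b\rho$. ∎

### Progress in the Core

The paths may be far larger than the core. The next lemma shows that a local scheme nevertheless has to shrink the core.

The *level-$t$ size* of a subgraph is the number of its edges surviving $t$ steps (edge case) or the number of level-$t$ clusters meeting it (vertex case). Consider the graph $K$ in the construction of $\Gamma_k$. Let $W_t$ be the level-$t$ size of the core in the run on $K$. Put $\mu=z\nu_{k-1}$ in the edge case and $\mu=|\Pi|$ in the vertex case.

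**Lemma 4.** $\mathbb E[W_{t+j}]\le0.9^j\,\mathbb E[W_t]+9R\mu$.

*Proof.* Condition on the first $t$ steps. Let $H$ be the labeled subgraph of the current graph induced by all clusters within distance $R$ of a cluster meeting the core. Beyond the core, $H$ has at most $R$ links and $R$ vertices on each path. Its size is therefore at most $W_t+R\mu$.

Every cluster meeting the core has the same ball of radius $R$ in $H$ as in the current graph. The progress condition for $H$ now bounds the conditional expectation of $W_{t+1}$ by $0.9(W_t+R\mu)$. This bound is trivial if $H$ is a single vertex. Iterating proves the lemma. ∎

### Iterations

Put $u_k=\nu_k$ in the edge case and $u_k=1$ in the vertex case. By Theorem 2(3), there is a constant $c_0$ with
$$|M|\,u_{k-1}\le R^{c_0}\mu\qquad\text{and}\qquad|\Theta|\,\mu\le R^{c_0}u_k.$$
Let $\tau$ be the least integer with $0.9^\tau\le R^{-2c_0-4}$.

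Write $m_k=|\Gamma_k|$. Then
$$m_k=|\Theta|\big(|M|\,m_{k-1}+z\nu_{k-1}(\ell_k+1)\big),\qquad\ell_k\le2^{O(k\log^2R)}.$$
Hence $m_k\le2^{kD}$, where $D=C\log^4R$ in the edge case and $D=C\log^2R$ in the vertex case, for a large constant $C$.

We only use $k\le k^*=\lfloor\log m/(3D)\rfloor$. Then $m_k\le m^{1/3}$, and the paths examined in Lemma 3 obey the same bound. Moreover $t_k\le\log m\le R$, so that $\rho\le3R^2$ and $b\le4R$.

**Lemma 5.** *Let $G$ be a graph with at most $m$ edges that contains $\Gamma_k$, where only the terminals of $\Gamma_k$ have further edges.*

1. *Within $\Gamma_k$, the terminals can be separated by cutting at most $\nu_k/(1+g)^k$ edges.*
2. *The expected level-$t_k$ size of $\Gamma_k$ is at most $R^{c_0+4}u_k$.*
3. *With probability at least $1-m_k2^{-b}$, every cluster of any level that contains exactly one terminal has at least $\nu_k$ edges of $\Gamma_k$ on its border.*

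*Proof.* All three statements are clear for $k=0$. Let $k\ge1$.

(1) In each $K_\theta$, take the set $F$ from Theorem 2(1) and cut the copies of $\Gamma_{k-1}$ on its border. This separates the terminals at a total cost of at most
$$|\Theta|\cdot\frac v{1+g}\cdot\frac{\nu_{k-1}}{(1+g)^{k-1}}=\frac{\nu_k}{(1+g)^k}.$$

(2) Apply the induction hypothesis to the copies of $\Gamma_{k-1}$ in the graph $K$. It gives $\mathbb E[W_{t_{k-1}}]\le R^{2c_0+4}\mu$, and Lemma 4 yields
$$\mathbb E[W_{t_k}]\le10R\mu.\tag{2}$$

Suppose all paths of $K_\theta$ are opaque. In the run on $K_\theta$ alone, every level-$t_k$ cluster meeting the core is then at distance at least $\rho>Rt_k$ from the clusters of the free ends. By Lemma 1,
$$\text{the level-}t_k\text{ clusters meeting the core are the same in the runs on }K_\theta\text{ and }G.\tag{3}$$

Opacity fails in $K_\theta$ with probability at most $|\Pi|2^{-b}$. So the expected level-$t_k$ size of its core in the run on $G$ is at most $10R\mu+1$. By Lemma 3, its paths and their end links contribute at most $(8b\rho+3)\mu$. Summing over $\theta$ gives $O(R^3)\,|\Theta|\mu\le R^{c_0+4}u_k$.

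(3) Let $\mathcal C_\theta$ be the partition of $V(M)$ induced by the level-$t_k$ clusters in the run on $K_\theta$ alone. These partitions are independent. They are identically distributed because all $K_\theta$ are copies of the same graph.

We claim that $\mathcal C_\theta$ is coarse with probability at least $1-11/R$. By (2) and Markov's inequality, $W_{t_k}\le R^2\mu$ except with probability $10/R$. In the vertex case this suffices. In the edge case, statement (3) of the induction hypothesis holds for all copies of $\Gamma_{k-1}$ in $K_\theta$, except with probability $m2^{-b}\le1/R$. Every edge of $M$ between two parts then contributes at least $\nu_{k-1}$ to $W_{t_k}$, so there are at most $R^2z$ such edges.

Since the partitions are identically distributed, Theorem 2(2) gives
$$\frac1{|\Theta|}\sum_\theta\mathbb E[\operatorname{cost}_\theta(\mathcal C_\theta)]\ \ge\ \Big(1-\frac{11}R\Big)\big(v+zR^{-1/4}\big)\ \ge\ v+\frac z2R^{-1/4}.$$
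The costs are independent and lie in $[0,z/2]$. By Hoeffding's inequality [13],
$$\sum_\theta\operatorname{cost}_\theta(\mathcal C_\theta)\ge|\Theta|v\tag{4}$$
except with probability $\exp(-2|\Theta|R^{-1/2})\le2^{-b}$.

Now assume that (4) holds, that all $|\Theta||\Pi|$ paths are opaque, and that all copies of $\Gamma_{k-1}$ satisfy statement (3) of the lemma in the run on $G$. The failure probability is at most
$$\big(1+|\Theta||\Pi|+|\Theta||M|\,m_{k-1}\big)2^{-b}\le m_k2^{-b}.$$

Let $A$ be a cluster containing exactly one terminal. If its level is at most $t_k$, it contains no core vertex, because the clusters in (3) contain no terminal. Every path joined to that terminal, including its end links, then has a link on the border of $A$. These links contain $|\Theta|z\nu_{k-1}/2\ge\nu_k$ edges.

Otherwise, let $F$ be the set of vertices of $M$ in $K_\theta$ that lie on the same side of the cut $(A,V\setminus A)$ as $s_0$. By (3), $F$ is a union of parts of $\mathcal C_\theta$. Each edge of $M$ leaving $F$ contributes at least $\nu_{k-1}$ border edges. Each port in $(F\cap\Pi)\triangle S_\theta$ is separated from its terminal and contributes at least $a\nu_{k-1}$. By (4), the total is at least
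$$\nu_{k-1}\sum_\theta\operatorname{cost}_\theta(\mathcal C_\theta)\ge\nu_k.\qquad∎$$

*Proof of Theorem 1.* Let $k=k^*$ and $w=m_k^2$. Form $G$ from $\Gamma_k$ by joining each terminal $s_i$ to a new vertex $s_i'$ with a link of capacity $w$. Then $|G|\le m$. With probability at least $1-m^{-2}$ the event of Lemma 5(3) occurs, and by (1) the quality is at least $(1+g)^k$.

Both sides of the minimum cut between the terminals have volume at least $2w$. Hence
$$\min_S\operatorname{ncut}(S)\le\frac{\nu_k}{(1+g)^kw}.$$

Let $A\ne V$ be a cluster, and note that $\nu_k\le m_k$ and $\operatorname{vol}(V)\le6w$. If $A$ splits $\{s_0,s_0',s_1,s_1'\}$, then $\operatorname{border}(A)\ge\nu_k$, so $\operatorname{ncut}(A)\ge4\nu_k/\operatorname{vol}(V)\ge\nu_k/(2w)$. Otherwise one side has volume at most $2m_k$, so $\operatorname{ncut}(A)\ge1/(2m_k)\ge\nu_k/(2w)$.

Both claims therefore hold with factor $(1+g)^{k^*}/2$. Substituting $g$ and $k^*$ proves the theorem. ∎

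### A.1 Deferred Proofs

*Proof of Theorem 2, vertex case.* Let $d=\Theta(\log R)$ be a perfect square with $2\ln(2dR^2)\le d/16$. The ports are the pairs $(i,\pm1)$ for $1\le i\le d$. The other vertices are the points $x\in\{\pm1\}^d$, and $x$ is adjacent to $(i,x_i)$ for every $i$. Set
$$\Theta=\{\pm1\}^d,\quad S_\theta=\{(i,\theta_i):i\le d\},\quad a=2^{d-1},\quad v=2^{d-1}\big(d-\sqrt d/2\big).$$

If $F\cap\Pi=S_\theta$, a point $x$ contributes $(d-\langle\theta,x\rangle)/2$ to the border when $x\in F$, and $(d+\langle\theta,x\rangle)/2$ otherwise. Khintchine's inequality gives $\mathbb E_x|\langle\theta,x\rangle|\ge\sqrt{d/3}$. The best such $F$ therefore has border at most $2^{d-1}(d-\sqrt{d/3})$. This proves (1) with $g=\Omega(1/\sqrt d)$.

Let $\mathcal C$ have at most $2dR^2$ parts, and let $\bar x$ be the mean of the points in the part of $x$. Every port has degree $a$, so moving a port to its correct side never increases the cost. Hence
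$$\operatorname{cost}_\theta(\mathcal C)\ge2^{d-1}\big(d-\mathbb E_x|\langle\theta,\bar x\rangle|\big).$$
By subadditivity of entropy and Pinsker's inequality [2], a set containing a fraction $p$ of the points has a mean of squared length at most $2\ln(1/p)$. Thus $\mathbb E_x|\bar x|^2\le2\ln(2dR^2)\le d/16$, and $\mathbb E_{\theta,x}|\langle\theta,\bar x\rangle|\le\sqrt d/4$.

The average cost is therefore at least $v+z/(8\sqrt d)$, which proves (2). The size bounds are immediate. ∎

*Proof of Theorem 2, edge case.* Put
$$\sigma=R^{-3},\qquad L=\ln(1/\sigma),\qquad d=\lceil C_1L^3\rceil,\qquad\lambda=200\,\sigma\sqrt d,$$
where $C_1$ is a large constant. Let $x$ be uniform on the torus $(\mathbb R/\mathbb Z)^d$, let $\gamma$ be a standard Gaussian vector, and put $y=x+\sigma\gamma$. We write $|U|$ for the measure of a subset $U$ of the torus.

**The graph.** Divide the torus into $N=n^d$ cubes of side $1/n$, where $n=2\lceil d/\sigma\rceil$. The cubes are the vertices of $M$, and all are ports. Set $a=100N$, so that $z=100N^2$.

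Join two distinct cubes by $\lceil pz/\lambda\rceil$ edges, where $p>0$ is the probability that one contains $x$ and the other contains $y$. If a partition of the cubes separates $x$ from $y$ with probability $p'$, its number of edges between parts lies in
$$[\,p'z/\lambda,\ p'z/\lambda+N^2\,].\tag{5}$$
Put $\Theta=\{\pm1\}^d$, $v=z/20$, and $g=1$. Since $\log N=O(\log^4R)$, the size bounds in (3) hold.

Let $S_\theta$ consist of the cubes whose lowest corner $\xi$ satisfies $\langle\theta,\xi\rangle\bmod1\in[0,1/2)$. These are half of the cubes. Their union differs from the band $B_\theta=\{x:\sin2\pi\langle\theta,x\rangle>0\}$ in measure at most $2\sigma$.

The band separates $x$ from $y$ with probability at most $2\sigma\,\mathbb E|\langle\theta,\gamma\rangle|\le2\sigma\sqrt d$. So $S_\theta$ does so with probability at most $3\sigma\sqrt d$. By (5), its border is at most $3z/200+z/100=v/2$, which proves (1).

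**Smoothing.** Let $P_tf(x)=\mathbb Ef(x+\sqrt t\gamma)$. Then $\partial_tP_tf=\frac12\Delta P_tf$, and
$$\nabla P_tf(x)=\frac{\mathbb E[f(x+\sqrt t\gamma)\,\gamma]}{\sqrt t},\qquad\nabla^2P_tf(x)=\frac{\mathbb E[f(x+\sqrt t\gamma)(\gamma\gamma^\top-I)]}t.$$
Test these against a unit vector and a symmetric matrix of unit Frobenius norm. For $0\le f\le1$, Cauchy–Schwarz gives
$$|\nabla P_tf|\le1/\sqrt t,\qquad\|\nabla^2P_tf\|_F\le2/t.\tag{6}$$

Fix a coarse partition $\mathcal C$. By (5), it separates $x$ from $y$ with probability at most $R^2\lambda$. Define
$$\psi(x)=\max_{A\in\mathcal C}P_{\sigma^2}1_A(x),\qquad U=\{x:\psi(x)\le7/8\}.$$
A point $x\in U$ is separated from $y$ with probability at least $1/8$. Hence $|U|\le8R^2\lambda\le1/d$ for large $R$.

Put $\eta=\sigma^2/d^2$, $T=1/d^2$, and $u=-\frac12\int_\eta^TP_t1_U\,dt$. By (6),
$$P_\eta1_U=P_T1_U+\Delta u,\qquad|\nabla u|\le1/d,\qquad\|\nabla^2u\|_F\le2L.\tag{7}$$

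**Typical directions.** A sum $X$ of weighted independent random signs with $\mathbb EX^2=1$ satisfies $\mathbb Ee^{X^2/4}\le\sqrt2$. Applying this to the rows of a nonzero matrix $H$ and using convexity gives
$$\mathbb E_\theta\exp\big(|H\theta|^2/(4\|H\|_F^2)\big)\le\sqrt2.$$
For every fixed $x$, the inequality
$$|\nabla^2u(x)\,\theta|\le6L^{3/2}\tag{8}$$
therefore fails with probability at most $2\sigma^2$ over $\theta$.

Call $\theta$ *typical* if (8) fails on a set of measure at most $20\sigma^2$. By Markov's inequality, at least $9/10$ of all $\theta$ are typical. We show that these have cost at least $z/10$. The average cost is then at least $0.09z\ge v+zR^{-1/4}$, which proves (2).

**A cheap cut gives a smooth function.** Suppose that $\theta$ is typical and that a union $F$ of parts has cost less than $z/10$. Then $F$ separates $x$ from $y$ with probability less than $\lambda/10$, and $|F\triangle B_\theta|\le1/10+2\sigma$.

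Let $\chi$ be a smooth function with $0\le\chi'\le3$ that equals $0$ on $[0,1/4]$ and $1$ on $[3/4,1]$. Put $f=\chi(P_{\sigma^2}1_F)$. By Markov's inequality, $|P_{\sigma^2}1_F-1_F|<1/4$ outside a set of measure at most $0.4\lambda$. Outside that set, $f=1_F$ and $\nabla f=0$. Together with (6), this gives
$$|\nabla f|\le3/\sigma,\qquad\int|\nabla f|\le240\sqrt d,\qquad\int|f-1_{B_\theta}|\le1/7.\tag{9}$$

Write $\partial_\theta=\langle\theta,\nabla\rangle$ and $\zeta(x)=\cos2\pi\langle\theta,x\rangle$. Integration by parts gives
$$J:=\int\zeta\,\partial_\theta f=2\pi d\int f\,\sin2\pi\langle\theta,x\rangle\ \ge\ 2\pi d\Big(\frac1\pi-\frac17\Big)\ \ge\ d.\tag{10}$$

**The opposite estimate.** We now bound $J$ from above. The implied constants below do not depend on $C_1$.

If $\nabla f(x)\ne0$, then $1/4\le P_{\sigma^2}1_F(x)\le3/4$. Since $F$ is a union of parts, this implies $\psi(x)\le3/4$. By (6), $\psi$ is $(1/\sigma)$-Lipschitz, so $U$ contains the ball of radius $\sigma/8$ around $x$. Markov's inequality for $|\gamma|^2$ gives $P_\eta1_U(x)\ge1-64/d$. From (7) and (9) we obtain
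$$J=\int\zeta\,P_T1_U\,\partial_\theta f+\int\zeta\,\Delta u\,\partial_\theta f+O(1).\tag{11}$$

The first integral equals $-\int f\,\partial_\theta(\zeta P_T1_U)$. By the formula for $\nabla P_T$, its absolute value is at most
$$\big(2\pi d+\sqrt{d/T}\big)|U|=O(\sqrt d).$$

Integrating by parts twice turns the second integral into
$$\int\zeta\,\langle\nabla^2u\,\theta,\nabla f\rangle+\int\partial_\theta\zeta\,\langle\nabla u,\nabla f\rangle-\int\langle\nabla\zeta,\nabla u\rangle\,\partial_\theta f.$$
Since $|\nabla u|\le1/d$, each of the last two terms is at most $2\pi\int|\nabla f|=O(\sqrt d)$ in absolute value. For the first term, split the torus according to whether (8) holds. By (7) and (9), it is at most
$$6L^{3/2}\cdot240\sqrt d+20\sigma^2\cdot2L\sqrt d\cdot\frac3\sigma=O\big(L^{3/2}\sqrt d\big).$$

Now (10) and (11) give $d=O(L^{3/2}\sqrt d)$, that is, $d=O(L^3)$. This contradicts the choice of $d$ when $C_1$ is large enough. ∎

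## B Theoretical Analysis of Arbitrary Clusters

*Proof of Theorem 3.* Put $q=2^{\sqrt{\log m}}$ and $L=\lceil Cq\log m\rceil$ for a large constant $C$. Any partial hierarchy can be completed by $(\mathcal P,\varepsilon)$-decompositions, so we only specify its first steps.

We construct graphs $\Lambda_k$ with half-edges, of which $x_k$ are *left* and $y_k$ are *right*. Put $\nu_k=\min(x_k,y_k)$. Let $\Lambda_k^+$ be obtained by attaching the left half-edges to a terminal $s_0$ and the right half-edges to a terminal $s_1$. Let $\kappa_k$ be the minimum cut between these terminals. We maintain
$$\max(x_k,y_k)\le2\nu_k\qquad\text{and}\qquad\nu_k/\kappa_k\ge(3/2)^k.$$
Initially $\Lambda_0$ is a single vertex, and $x_0=y_0=\kappa_0=1$.

**Extracting a cluster.** Take the $L\times L$ toroidal grid with its edges oriented rightwards and upwards. Replace every edge by a link of capacity $x_k$, a *midpoint*, and a link of capacity $y_k$. Call this graph $H$. By averaging, a $(\mathcal P,\varepsilon)$-decomposition of $H$ has a part $U=U_{k+1}$ with $\operatorname{border}(U)\le\varepsilon\operatorname{vol}(U)$.

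Suppose $H\{U\}$ is not a $(1/q)$-expander, as witnessed by $X\subset U$. Form a graph from $U$ by attaching the border edges of each vertex to a private pendant vertex. Contracting $U$ is a $(\mathcal P,2\varepsilon)$-decomposition of this graph. The set $X$ together with its pendant vertices has border $|E(X,U\setminus X)|$. Separating it in the tree costs at least $\min(\operatorname{vol}(X),\operatorname{vol}(U\setminus X))$. The quality thus exceeds $q$, and we are done.

Otherwise the volumes of balls in $H\{U\}$ grow by a factor $1+1/q$ until they exceed half the total. So $U$ has diameter $O(q\log m)<L/2$ and does not wrap around the torus.

**Splitting its border.** Let $Q$ be the set of grid vertices in $U$. It is nonempty, since a single midpoint has border equal to its volume. Suppose $Q$ meets $c$ columns and $r$ rows, with $c\ge r$ by symmetry.

Both ends of every such row and column yield a border link. Hence $\operatorname{border}(U)\ge2(c+r)\nu_k\ge4r\nu_k$. Also $\operatorname{vol}(U)\le6(x_k+y_k)|Q|\le18cr\nu_k$. It follows that $c\ge2/(9\varepsilon)>11$.

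Assign each border link to its endpoint in $U$ if that is a grid vertex. If the endpoint is a midpoint, assign the link to the midpoint's unique neighbor in $Q$. Every vertex of $Q$ receives capacity at most $8\nu_k$.

Order $Q$ by column and then by row. Some prefix $Q'$ receives a total capacity within $4\nu_k$ of $\operatorname{border}(U)/2$. At most $r+1$ grid edges join $Q'$ to $Q\setminus Q'$. Declare the border edges assigned to $Q'$ to be left half-edges, and the remaining border edges to be right half-edges.

Obtain $\Lambda_{k+1}$ from $U$ by replacing every midpoint with a copy of $\Lambda_k$, whose left and right half-edges take the place of the two links. Cutting through the copies between $Q'$ and $Q\setminus Q'$ separates the new terminals. Therefore
$$\kappa_{k+1}\le(r+1)\kappa_k,\qquad\nu_{k+1}\ge(c+r-4)\nu_k\ge\tfrac32(r+1)\nu_k.$$
Since $\operatorname{border}(U)\ge24\nu_k$, the numbers $x_{k+1}$ and $y_{k+1}$ differ by a factor of at most 2. Both invariants are preserved.

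All graphs used to build $\Lambda_k^+$ have $L^{O(k)}$ edges. We can thus continue up to $k=\Omega(\log m/\log L)=\Omega(\sqrt{\log m})$.

**The hierarchy.** In step $j\le k$ on $\Lambda_k^+$, contract every copy of $\Lambda_j$. At that time its copies of $\Lambda_{j-1}$ are single vertices. So the contracted set, with its loops, is isomorphic to $H\{U_j\}\in\mathcal P$. All other parts are single vertices.

Let $e_j$ be the number of edges removed in step $j$, and let $e_{k+1}$ be the number of edges at the terminals. Every edge counted by $e_{j+1}$ lies on the border of a copy of $\Lambda_j$. The set $U_j$ has $(\operatorname{vol}(U_j)-\operatorname{border}(U_j))/2$ internal edges, so
$$e_{j+1}\le\frac{2\varepsilon}{1-\varepsilon}\,e_j\le3\varepsilon e_j.$$
Summing these inequalities shows that each step keeps at most a $3\varepsilon$ fraction of the edges.

After step $k$, the graph is a path from $s_0$ to $s_1$ with two links of capacities $x_k$ and $y_k$. Every cluster separating the terminals thus has border at least $\nu_k$. By (1), the quality is at least $(3/2)^k$. ∎

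*Proof of Theorem 4.* Put $\alpha=1/(4\log2m)$. For a vertex $v$ of a set $U$, let $\pi(v)=\phi\deg(v)+\alpha\operatorname{out}(v)$, where $\operatorname{out}(v)$ counts its edges leaving $U$. Let $\mathcal P$ consist of the graphs $G\{U\}$ with
$$|E(X,U\setminus X)|\ge\min(\pi(X),\pi(U\setminus X))\quad\text{for all }X\subseteq U.$$

Start from a partition with $e_0$ edges between parts, and split along violating cuts until none is left. Let $e$ be the final number of edges between parts. Charge each cut to the side with fewer vertices, at most $\pi(v)$ to each vertex $v$. Every vertex is charged at most $\log2m$ times, and $\operatorname{out}(v)$ only grows. Hence $e-e_0\le(2\phi|G|+2\alpha e)\log2m$, that is,
$$e\le2e_0+4\phi|G|\log2m.\tag{12}$$

Now take a hierarchy of such partitions with $h$ steps, and a cut of $G_t$ with $\delta$ edges. Move the side of smaller $\pi$-weight in each part across the cut. This yields a cut of $G_{t+1}$ with at most $(1+1/\alpha)\delta$ edges. The moved vertices have volume at most $\delta/\phi$, and this volume is the capacity of the tree edges cut between the two levels. Summing over the levels bounds the quality by $(1+1/\alpha)^h/\phi$.

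For the first statement, take $e_0=0$, $\phi=2^{-\sqrt{\log m\log\log m}}$, and $\varepsilon=4\phi\log2m$. Then $h=O(\sqrt{\log m/\log\log m})$.

For the second, start each step with the random-shift partition of [17], with shifts capped at $R/4$. Its pieces are connected and have radius at most $R/4$. Each vertex finds its center within that distance, and each edge is cut with probability $O(\log m/R)$. Every vertex thus sees its whole piece and can split it canonically with $\phi=1/R$.

By (12), a step keeps an expected fraction $O(\log m/R)=O(R^{-1/2})$ of the edges. Markov's inequality gives $h=O(\log m/\log R)$ with high probability. ∎
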